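# The Planar p-Centre Heuristic—Worst-Case and Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

The standard heuristic for the p-centre problem allocates each demand point to its closest centre, moves each centre to the minimax point of its set, and repeats. We show that for n points in the plane its worst-case number of iterations is $(n/p)^{\Theta(p)}$, for all sufficiently large $p\le n/2$, when ties go to the lowest index. The lower bound uses equal weights and survives arbitrary displacements of inverse polynomial size. Thus, unlike the k-means method, the heuristic has exponential smoothed complexity. A superpolynomial lower bound also holds for randomly chosen starting points. Finally, it is PSPACE-hard to approximate the value returned by the heuristic within any constant factor, even on instances that tolerate such displacements.

## INTRODUCTION

LET $P_1,\dots,P_n$ be demand points in the plane with positive weights $w_i$. The p-centre problem asks for centres $X_1,\dots,X_p$ that minimize

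$$\max_i\ \min_j\ w_i|P_i-X_j|.$$

Drezner¹ proposed an optimal algorithm for small instances and a heuristic, H-1, for large ones. H-1 is the minimax form of Cooper's² alternating method. The same iteration is used for covering regions³ and for deploying mobile sensors.⁴ It was fast in Drezner's experiments, but he gave no bound on its number of iterations. We know of no published superpolynomial lower bound.

The optimal solution is now well understood. With equal weights it can be found in time $n^{O(\sqrt p)}$,⁵ and the order of the exponent is best possible under the exponential time hypothesis.⁶ The least-squares counterpart of H-1, the k-means method, is also well understood. It can take $2^{\Omega(n)}$ iterations in the plane,⁷ and predicting its outcome is PSPACE-complete in unrestricted dimension.⁸ These examples are necessarily fragile. After Gaussian noise of standard deviation $\sigma$ is added to points in the unit cube, the expected number of k-means iterations is polynomial in $n$ and $1/\sigma$.⁹ This *smoothed* bound is the usual explanation for the speed of that method.

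We show that no such explanation exists for H-1. All our lower bounds use equal weights and starting points chosen among the demand points.

* For sufficiently large $p\le n/2$, H-1 can take $(n/p)^{\Omega(p)}$ iterations, even after every point of an instance in the unit square is displaced by up to a constant times $n^{-8}$. With ties broken by lowest index, this is tight up to the constant in the exponent. In the worst case the heuristic is therefore much slower than solving the problem optimally.
* For sufficiently large $p\le n^{1/4}$, it can take $n^{\Omega(p/\log p)}$ iterations from all but a fraction $2/p$ of the possible starting sets, under the same displacements.
* It is PSPACE-hard to approximate its final value within any constant factor. The value can remain unchanged for exponentially many iterations and then fall by that factor.

The constants are not optimized, and we make no claim about typical instances.

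A chain of gadgets, each restarting the next, is the idea behind Vattani's⁷ example, and Roughgarden and Wang⁸ made the k-means method carry out a computation. Our mechanism is particular to the minimax objective. A circle through two points at distance $2R$ can slide sideways by one unit while its radius changes by only about $1/R$. Signals of undiminished size can therefore be passed along circles of almost equal radii.

## THE HEURISTIC

Starting from p centres, iteration $t=1,2,\dots$ of H-1 consists of two steps.

*Allocation:* Give each demand point to a closest centre.

*Relocation:* Move each centre to the solution of the 1-centre problem for its set. A centre with an empty set stays where it is.

The heuristic stops when no centre moves. Its *value* after an iteration is the largest of the 1-centre values of the sets. The 1-centre of a set is unique and is determined by a *binding subset* of at most three points.¹⁰ For equal weights it is the centre of the smallest enclosing circle.

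**Theorem 1:**

For arbitrary positive weights and $p\le n/2$, with ties going to the centre of lowest index, H-1 stops after $(n/p)^{O(p)}$ iterations.

*Proof:*

For a set $Y$ of centres, let $\Psi(Y)$ list the weighted distances of the demand points to $Y$ in decreasing order. Compare lists lexicographically. Let $Y_t$ consist of the relocated centres of the non-empty sets of iteration $t$.

The allocation in iteration $t+1$ gives a list no larger than $\Psi(Y_t)$. By uniqueness, relocation strictly reduces the largest distance in each set whose centre moves. The other sets are unaffected. Hence $\Psi(Y_{t+1})<\Psi(Y_t)$ if any centre moves, and no $Y_t$ is repeated before the last iteration.

The set $Y_t$ is determined by at most $3p$ demand points and their division into binding subsets. There are $(n/p)^{O(p)}$ choices for the points. By the tie rule, the binding subsets have disjoint convex hulls. After a small perturbation to general position, the division is therefore determined by a crossing-free graph consisting of one spanning star for each subset. A set of $j$ points carries only $2^{O(j)}$ crossing-free straight-line graphs,¹¹ and the theorem follows. □

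From now on all weights are one.

**Lemma 1:**

If the smallest circle enclosing a finite set has radius $\rho$, and each point is displaced by at most $\eta$, its centre is displaced by at most $2\sqrt{\eta\rho+\eta^2}$.

*Proof:*

Let $X$ and $X'$ be the old and new centres. Every old point is within $\rho+2\eta$ of $X'$. Since $X$ lies in the convex hull of the old points on the circle, one of them has squared distance at least $\rho^2+|X-X'|^2$ from $X'$. □

## SWITCHING NETWORKS

We first describe the networks that H-1 will imitate.

**Definition 1: network**

A network is a connected plane graph whose vertices are called *cells*. Its edges are directed, with one exception given below, and there is no directed cycle. Each edge not internal to a ratchet carries a signal in $\{0,1\}$ at times $t=1,2,\dots$. All signals are 1 at time 1. The elements are as follows.

* A *source* has no input and one output, which is 0 for $t\ge2$.
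* A *direct cell* has one input and at most two outputs. Its outputs at time $t+1$ equal its input at time $t$. With two outputs it is a *fork*.
* An *inverter* has one input, and an *OR cell* has two. Each has one output, which it computes with a delay of one step.
* A *ratchet* has five cells: two *holders* $H^\pm$, two *takers* $A^\pm$ and a *balance* $B$. There are directed edges $H^\pm\to B$ and undirected edges $H^\pm A^\pm$. A reset input $S^\pm$ enters $H^\pm$, a step input $T^\pm$ enters $A^\pm$, and the output $x$ leaves $B$. Their cyclic order is $S^+,S^-,T^-,x,T^+$ or its reverse.

A ratchet has positive integer capacities $M^\pm$ with $M^+-M^-\in\{0,1\}$. On each side, omitting the superscript, put $k(1)=0$ and, for $t\ge2$,

$$q(t)=\begin{cases}1&\text{if }S(t-1)=1,\\ \min\{M,\ k(t-1)+T(t-1)\}&\text{otherwise,}\end{cases}\qquad k(t)=\begin{cases}0&\text{if }S(t)=1,\\ q(t)&\text{otherwise.}\end{cases}\tag{1}$$

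The output is $x(2)=M^+-M^-$ and $x(t+2)=k^+(t)-k^-(t)$. The network is *proper* if these differences always lie in $\{0,1\}$.

Thus each side of a ratchet can advance $M-1$ times between resets. A step input affects the output although no directed path joins them. This is our only means of feedback.

Elements are joined by *wires*, which are paths of direct cells. The delay of a wire is its number of edges. We always feed $S^+$ and $S^-$ from one fork through wires of equal delay, and write $S$ for both.

**Definition 2: drawing**

Let $\varphi=0.1^\circ$. A drawing places the cells in the plane so that the following conditions hold.

(i) Each edge has length $2\cos\psi$ for some $\psi\in[\varphi/2,2\varphi]$. Non-adjacent cells are at least 2.1 apart, and there are no triangles.

(ii) At a cell with exactly one input, all other edges lie on one side of the line through the input edge, at an angle of at least $5\varphi$ to it.

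(iii) The input edges of an OR cell or a balance have $\psi=\varphi$. If the output has direction $90^\circ$ from the cell, the inputs have directions $180^\circ+\varphi$ and $-\varphi$ for an OR cell, and $180^\circ$ and $0^\circ$ for a balance. All neighbours of an OR cell are direct cells.

**Lemma 2:**

Give each wire $e$ integers $a_e\ge1$ and $b_e\in\{0,1,2\}$. For some $\ell$ polynomial in $\sum a_e$, there is a drawing in which wire $e$ has delay $a_e\ell+b_e$. It can be computed to any required accuracy in polynomial time. For a stack of copies of one fixed module with fixed end pieces, $\ell$ is independent of the number of copies.

*Proof:*

We use a fixed pattern for each element, with edges of length $d=2\cos\varphi$. Directions are measured outwards from the cell. An OR cell is drawn as in (iii). A fork has its input at $180^\circ$ and outputs at $110^\circ$ and $40^\circ$. An inverter has its input at $180^\circ$ and output at $90^\circ$.

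For a ratchet, put $B$ at the origin with its output at $90^\circ$, and one holder at $(-d,0)$. The holder has its taker at $100^\circ$ and its input at $290^\circ$. After that first edge, the reset wire continues at $260^\circ$. The input of the taker is at $150^\circ$. The other half is the mirror image. In all these patterns non-adjacent cells are at least $2d\sin35^\circ>2.29$ apart, and the wires diverge.

Take an orthogonal grid drawing of polynomial size,¹² treating a ratchet and its reset fork as one vertex of degree four. Magnify it, insert the patterns, and round the corners. Each wire is now a smooth curve made of segments and circular arcs, with straight ends. Reserve a separate square beside each wire. A meander with polynomially many turns in that square brings the wire to its required length. With polynomial magnification, the curvature is below any prescribed constant, and different strands are far apart except near their common pattern.

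Cut each curve into arcs of length $2d\cos1^\circ$, and erect on the left of each chord an isosceles triangle with base angles $1^\circ$. For an odd delay, use in one place three edges of length $d$ forming a trapezium with the same base angles. On straight stretches the resulting chain has edges of length $d$ and turns of $1^\circ$ or $2^\circ$. Sufficiently small curvature preserves (i) and (ii) elsewhere. Setting the straight ends $1^\circ$ off the prescribed directions makes the end edges agree exactly with the patterns.

For a stack, carry out the construction for one period and repeat it. □

A *pulse* is a signal 1 lasting one step. We need three simple circuits.

* A *timer* is a wire of delay $j$ from a source. Its last edge carries 1 up to time $j$ and 0 afterwards.
* A *rise detector* computes $x(t-a)\wedge\neg x(t-a-1)$ for a fixed $a$. It emits a pulse whenever $x$ rises. A *fall detector* is similar.
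* A *crossover* is an acyclic plane circuit that exchanges two signals. It can be built from forks, inverters and OR cells.¹³ We give all paths through it the same delay. After that delay has elapsed once, it acts exactly as two crossing wires.

**Lemma 3:**

For all $m,N\ge1$ there is a proper drawn network with $O(m)$ cells, and capacities $N+1$, in which some wire carries $(N+1)^m$ pulses.

*Proof:*

Stack modules $m,\dots,1$ from top to bottom. In module $i$, a wire $\mathrm{CALL}_i$ enters at the top left and $\mathrm{CALL}_{i-1}$ leaves at the bottom left. A wire $\mathrm{DONE}_{i-1}$ enters at the bottom right and $\mathrm{DONE}_i$ leaves at the top right.

In the middle is a ratchet with $M^\pm=N+1$. It has $S$ above, $x$ below, $T^-$ on the left and $T^+$ on the right. Let $r$ be the output of a rise detector on $x$. Apart from delays, the connections are

$$S=\mathrm{CALL}_i,\qquad T^+=\mathrm{DONE}_{i-1},\qquad T^-=r,$$

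$$\mathrm{CALL}_{i-1}=\mathrm{CALL}_i\vee r,\qquad \mathrm{DONE}_i=\mathrm{DONE}_{i-1}\wedge\neg r.\tag{2}$$

Choose the delays so that a pulse on $\mathrm{DONE}_{i-1}$ reaches the last gate at the same time as the pulse it causes on $r$. The only crossing is between the wire to $T^+$ and the branch of $r$ leading to that gate. Put a crossover there.

Let $\mathrm{DONE}_0$ be a fall detector on $\mathrm{CALL}_0$. Make the wires between modules, and to and from this detector, much longer than all delays within a module. Let $\mathrm{CALL}_m$ be a straight timer, of length $O(m)$, much longer than all other delays together.

Directed paths run down the left and middle of the stack and up its right side, or end at a taker. Hence there is no directed cycle.

While the timer runs, every CALL and every $S$ is 1. So every $x$ becomes 0, and then all $r$, DONE and step signals become 0. When the timer ends, $\mathrm{CALL}_m$ falls.

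We claim that a fall of $\mathrm{CALL}_i$ produces $(N+1)^i$ pulses on $\mathrm{DONE}_0$ and exactly one on $\mathrm{DONE}_i$, after which modules $i,\dots,1$ are at rest. This is clear for $i=0$. For $i\ge1$, the fall leaves $k^+=k^-=1$ and is passed down, so a pulse returns on $\mathrm{DONE}_{i-1}$. It advances $k^+$, raises $x$ and causes a pulse on $r$. That pulse advances $k^-$, cancels the returning pulse in (2), and calls module $i-1$ again. The long wires ensure that $x$ is back at 0 before anything else reaches module $i$.

This happens $N$ times. The next returning pulse finds $k^+=M^+$ and passes to $\mathrm{DONE}_i$, which proves the claim. Throughout, $k^+-k^-\in\{0,1\}$. □

**Lemma 4:**

Let $\Phi=\exists x_m\forall x_{m-1}\cdots\exists x_2\forall x_1\,G$, where $m$ is even and $G$ is a Boolean formula. In polynomial time we can construct a proper drawn network with a *last cell*, a direct cell without outputs, such that:

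(a) if $\Phi$ is false, the input of the last cell is always 1;

(b) if $\Phi$ is true, this input becomes 0, but not before time $2^{m/2}$;

(c) every other cell lies at least one unit behind the last cell in the direction of the edge entering it.

*Proof:*

Put $V_0=G$ and $V_i=\neg(V_{i-1}|_{x_i=0}\wedge V_{i-1}|_{x_i=1})$. Then $V_m=\Phi$.

Modify the modules of Lemma 3. Take $M^+=2$ and $M^-=1$, and feed $T^-$ from a source. Such a ratchet satisfies $k^+-k^-\in\{0,1\}$ for all inputs. Its output, which we use as $x_i$, is 0 after a reset and 1 after the next pulse on $T^+$. Replace DONE by two wires, with

$$T^+=\mathrm{YES}_{i-1},\qquad \mathrm{NO}_i=\mathrm{YES}_{i-1}\wedge\neg r,\qquad \mathrm{YES}_i=\mathrm{NO}_{i-1}.$$

One crossover exchanges the two ascending wires. Another takes a copy of $x_i$ across the branch of $\mathrm{CALL}_i$ leading to the OR cell. These copies descend on the far left to a layered circuit for $G$, made planar by crossovers. At the bottom, delay the pulse from the fall detector until $G$ has settled. Send it to $\mathrm{YES}_0$ if $G=1$ and to $\mathrm{NO}_0$ otherwise. As before, there is no directed cycle.

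While the timer runs, the modules are reset in order from the top, and the initial transients disappear. Afterwards, a call to module $i$ resets $x_i$ and calls module $i-1$. An answer NO is returned as YES. A first answer YES sets $x_i=1$ and causes a second call. A second answer YES is returned as NO. By induction, module $i$ returns the value of $V_i$. An answer YES at level $i$ requires two answers YES at level $i-2$, so a pulse on $\mathrm{YES}_m$ takes at least $2^{m/2}$ steps.

Feed the last cell with the OR of $\neg\mathrm{YES}_m$ and a second timer. Choose the timers so that the second ends after the transients and before the first. Leading the final wire far enough straight out of the drawing gives (c). □

## FROM A NETWORK TO DEMAND POINTS

Consider a proper drawn network with $L$ cells and largest capacity $M$. We choose absolute constants in this order: $h$ large, $\lambda$ large, $\delta_0$ small, and $R_0$ large. Put

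$$R=R_0M^2L,\qquad \Lambda=\lambda L,\qquad g=\frac1{2M},\qquad \delta=\frac{\delta_0}{M^2}.$$

Thus $R\delta$ exceeds $\Lambda$ by as large a constant factor as we need.

Magnify the drawing by $R$ and draw a circle of radius $R$ about each cell. Adjacent circles overlap in a thin *lens* and cross at an angle $2\psi$. Other circles are disjoint.

Each cell $v$ receives an origin $o_v$, an *axis* through $o_v$ with unit direction $f_v$, and a unit vector $e_v$ perpendicular to the axis. We call $X_v(u)=o_v+ue_v$ *position* $u$, and put $\xi_v(z)=(z-o_v)\cdot e_v$. The positive side of the axis is $\xi_v>0$. We shall repeatedly use

$$|z-X_v(u)|^2-|z-X_v(u')|^2=(u-u')\bigl(u+u'-2\xi_v(z)\bigr).\tag{3}$$

*Construction of the demand points*

**Step 1: axes.** For an OR cell, condition (iii) gives two diametrically opposite crossing points, one with each input. Its axis is parallel to this diameter, and $e_v$ points to the side of the input lenses. Shift its origin, and its circle, by $-he_v$. Every other origin is the drawn centre.

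For a cell with one input, choose a crossing point with the input circle. Walk a distance $h$ from it along the cell's own circle, away from the lens, and pass the axis through the point reached. Let $e_v$ point to the side of the crossing point. By (ii), one of the two choices puts all other lenses on the negative side, and the other puts them on the positive side. Use the first for direct cells and the second for inverters, holders and takers.

Treat a balance as a direct cell with input $H^+$, but walk a distance 1, and let $f_B$ point to the end reached. Its output lens is then on the negative side. By symmetry, the other end of its axis is one unit outside the lens with $H^-$. For a source, let $e_v$ point away from its edge.

**Step 2: poles.** Number the cells $1,\dots,L$ so that the numbers decrease along directed edges. For the cell $v$ numbered $j$, put $\rho_v^2=R^2+\lambda j$. Place demand points, the *poles*, at $o_v\pm\rho_vf_v$. Let $\Gamma_v(u)$ be the circle about $X_v(u)$ through the poles.

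**Step 3: balance points.** For each ratchet place the points

$$z_j^\pm=o_B\pm(\rho_Bf_B+jg\,e_B),\qquad 0\le j\le M^\pm,$$

where $z_0^\pm$ are the poles of $B$. On each side, let $u_j$ be the position of the holder, close to its origin, at distance exactly $\rho_H$ from $z_j$.

**Step 4: step points.** On each side put $a_0=0$ and $a_j=1+(j-M^\pm+\frac12)\delta$ for $1\le j\le M^\pm$. Fix a crossing point of the holder and the taker. Place $y_j$ at the nearby intersection of $\Gamma_H(u_j)$ and $\Gamma_A(a_j)$.

**Step 5: signal points.** The *stroke* of a holder is $u_0$, and that of any other cell receiving a signal is 1. The *release position* is 0 for an inverter, $g/2$ for a balance, and 1 for other cells sending a signal. The *retaining position* is 1 for an inverter and 0 otherwise.

For each signal edge $v\to w$, place a point near the crossing used by $w$ in Step 1. It lies on the circle $\Gamma_w$ at the stroke of $w$, and at distance exactly $\rho_v$ from the release position of $v$.

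**Step 6: seeds.** In each cell place at least two *seeds*, at positions $\pm(10h+i/n)$ for $i=0,1,\dots$, where $n$ is the final number of demand points. Use the minus sign for inverters, holders and takers, and the plus sign otherwise. The *seed segment* consists of the positions of that sign with absolute value in $[10h,10h+1]$.

There are $n_0=O(LM)$ points other than seeds. Call such a point *near* a cell if it is within $O(h)$ of the cell's circle. Put $\kappa=\frac12\sin\varphi$.

**Lemma 5:**

The construction is well defined and has the following properties.

(a) On each side of a ratchet, $u_j=\beta(1-jg)+O(\Lambda/R)$ for some $\beta\in[\sin2\varphi,4]$. In particular, $5>u_0>u_1>\dots>0$, with successive differences $\Omega(1/M)$.

(b) Points placed at a crossing of $v$ with a neighbour that is not an input satisfy $|\xi_v|\ge\kappa R$. They lie on the side opposite to the seeds of $v$. An input signal point of $v$ satisfies $h/2\le\xi_v\le2h$.

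(c) Each point other than a seed is near at most two cells. Its distance from every other origin exceeds $R$ by $\Omega(R)$.

(d) A pole of a cell other than a balance is at distance at least $R+1$ from every position in $[0,5]$ of every other cell.

*Proof:*

Steps 1 and 2 change directions by only $O(h/R)$. At a cell with one input, the axis is otherwise within $2\varphi$ of the input line, and each lens extends at most $2\varphi$ from its edge. By (ii), the other lenses are therefore at an angle of at least $\varphi-O(h/R)$ from the axis. The same is clear for the output lens of a source, an OR cell or a balance. This gives the first part of (b).

Up to $O(\Lambda/R)$, the point $z_j$ lies at distance $1-jg$ from a crossing point $z$, along the tangent to the balance's circle and away from the lens. Hence

$$|z_j-o_H|^2=R^2+2R(1-jg)\sin2\varphi+O(\Lambda).$$

Equation (3) gives (a), with $\beta=R\sin2\varphi/\xi_H(z)$.

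Near the relevant crossing, the circles in Steps 4 and 5 differ from the circles of radius $R$ by at most 6. They cross at an angle bounded away from zero. So the required intersections exist, within a distance of the crossing that depends only on $\varphi$. The crossing used for an input has $\xi_v=h+o(1)$. Taking $h$ large proves the rest of (b).

Since there are no triangles, a third cell is non-adjacent to one of any two crossing circles. Its origin is then at least $1.1R-O(h)$ from their crossing. A pole that is not beside an input lens is at a fixed angle from every lens. This proves (c), and (d) for such poles. A pole beside an input lens, in a cell other than a balance, is at least $R+\kappa h$ from the input's origin. This completes (d). □

**Lemma 6:**

(a) Suppose a set contains the poles of $v$ and is enclosed by $\Gamma_v(u)$, where $u\ge0$. If $u=0$, or if the set has a point on $\Gamma_v(u)$ with $\xi_v\ge2u$, then $\Gamma_v(u)$ is its smallest enclosing circle.

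(b) A point on $\Gamma_v(u)$ with $\xi_v>0$ lies inside $\Gamma_v(u')$ for all $u'>u$.

(c) The smallest circle enclosing $z_0^+,\dots,z_j^+,z_0^-,\dots,z_k^-$ has centre $X_B((j-k)g/2)$ and radius at least $\rho_B$.

*Proof:*

The points of $\Gamma_v(u)$ opposite the poles have $\xi_v=2u$. So in (a) the centre lies in the convex hull of the points of the set on the circle. Part (b) follows from (3), since $\Gamma_v(u)$ has squared radius $\rho_v^2+u^2$.

For (c), we have $(z_i^+-z_j^+)\cdot(z_i^+-z_k^-)=(i-j)(i+k)g^2\le0$ when $i\le j$, and similarly on the other side. Thus the circle with diameter $z_j^+z_k^-$ encloses all the points. □

A starting set is *good* if it consists of seeds and includes at least two from every cell. In each cell, the centre starting at the seed closest to the origin is the *working centre*. The others are *spare*. We say that a cell receives a point when its working centre does.

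**Theorem 2:**

There is an absolute $c>0$ with the following property. Displace each demand point by at most $\eta=c\min\{R^{-3},(Rn)^{-1}\}$, and iterate H-1 from a good starting set, breaking ties arbitrarily. In every iteration $t$, the point of each signal edge $v\to w$ is received by $w$ if the signal at time $t$ is 1, and by $v$ otherwise.

*Proof:*

First suppose there is no displacement. We prove the statement by induction, together with the following assertions.

* Each cell receives its poles. Seeds go to centres of their own cell, and spare centres receive only seeds.
* For $t\ge2$, on each side of a ratchet, the balance receives $z_j$ for $j\le k(t-1)$ and the taker receives $y_j$ for $j<q(t)$. The holder receives the remaining $z_j$ and $y_j$.

By Lemma 5(c), a point other than a seed can go only to a centre of a cell that it is near. By (3) and Lemma 5(b), such a point is closer to every position in $[0,5]$ of that cell than to any point of its seed segment. The margin in squared distance is at least 1. Among the seeds of the cell it prefers the one closest to the origin, by a margin of at least $1/n$. Hence spare centres receive only seeds, and they remain in their segments.

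*The first allocation.* The poles and input signal points of a cell are at squared distance $R^2+O(\Lambda)$ from its seeds, as are the $z_j$ from the seeds of their balance. By (3) and Lemma 5, their squared distances from the seeds of the input cell are $R^2+\Omega(R)$. So each cell receives its poles and all its input points, in agreement with the initial signals. The $y_j$ are divided in some way between holder and taker.

*Relocation.* Seeds lie well inside all the circles considered. By (3) and Lemma 5(b), an output signal point of $v$ is within $\rho_v$ of both the release position and the retaining position. Lemma 6 therefore gives the following positions.

* A source, direct cell, inverter or OR cell moves to 1 if it has received an input point, and to 0 otherwise.
* A holder moves to $u_{k(t)}$. The circle is supported by its input point if $S(t)=1$, and by $y_{q(t)}$ otherwise. Its other step points are inside by Lemma 6(b). Its points $z_j$ have $j\ge k(t-1)+1\ge k(t)$, so they are within $\rho_H$ of this position.
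* A taker moves to 1 if $T(t)=1$, and to $a_{q(t)-1}$ otherwise. In iteration 1 it may instead move to $1+\delta/2$.
* A balance moves to $(k^+(t-1)-k^-(t-1))g/2$, or to $(M^+-M^-)g/2$ in iteration 1. This is 0 or $g/2$ because the network is proper.

In particular, a cell sending a signal is at its release position exactly when its output at time $t+1$ is 1. Otherwise it is at its retaining position.

*The next allocation.* Poles other than $z_0^\pm$ stay with their cells by Lemma 5(d).

The point of a signal edge $v\to w$ has squared distance $\rho_w^2+O(h)$ from $w$. From the release position of $v$, its squared distance is $\rho_v^2\ge\rho_w^2+\lambda$, so it goes to $w$. From the retaining position, its squared distance is at most $\rho_v^2-\Omega(R/M)$, so it goes to $v$.

Now consider one side of a ratchet, with its holder at $u_k$, where $k=k(t)$. The point $z_j$ has squared distance $\rho_B^2+O(1)$ from the balance. Its squared distance from the holder is at least $\rho_H^2\ge\rho_B^2+\lambda$ if $j\le k$, and at most $\rho_H^2-\Omega(R/M)$ if $j>k$. So the balance receives exactly the $z_j$ with $j\le k$.

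Finally, let $E_H$ and $E_A$ be the squared distances of $y_j$ from holder and taker, less $R^2$. We apply (3) in three cases.

* If $j>k$, then $E_H\le-\Omega(R/M)$, whereas $E_A\ge-O(\delta_0R/M)-O(\Lambda)$. The holder receives $y_j$. When $S(t)=1$ this covers every $j$.
* If $j<k$, then $E_H\ge\Omega(R/M)$ and $E_A\le O(\Lambda)$. The taker keeps $y_j$.
* If $j=k$, then $|E_H|=O(\Lambda)$. When $T(t)=1$ and $k<M^\pm$, the taker's position exceeds $a_k$ by at least $\delta/2$, so $E_A\le-\Omega(R\delta)$ and the taker receives $y_k$. Otherwise its position is below $a_k$ by at least $\delta/2$, so $E_A\ge\Omega(R\delta)$ and the holder keeps $y_k$.

This is rule (1), and the induction is complete.

*Displacements.* Every comparison used above between nearby centres has a margin in squared distance of at least $1/n$ in iteration 1, and at least 1 afterwards. In iteration 1, displacement changes these squared distances by $O(R\eta)$. Later, as long as the assertions hold, Lemma 1 puts each working centre within $O(\sqrt{\eta R})$ of the position found above. Each spare centre stays within $\eta$ of its seed segment. The squared distances therefore change by $O(R\sqrt{\eta R})$. For small $c$ no comparison is reversed, and the same induction applies. □

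## THE NUMBER OF ITERATIONS

If no centre moves in some iteration, the same allocation can be repeated for ever. By Theorem 2, H-1 therefore cannot stop while a signal is still due to change.

**Theorem 3:**

There are constants $c>0$ and $p_0$ with the following property. For $p_0\le p\le n/2$ there are n equally weighted demand points in the unit square, and p starting points among them, on which H-1 takes at least $(n/p)^{cp}$ iterations. This holds for every tie rule and after any displacement of each point by at most $cn^{-8}$.

*Proof:*

Apply Lemma 3 with $N=\lceil n/p\rceil$ and $m=\lfloor c_1p\rfloor$. For a small constant $c_1$ we have $L\le p/2$ and $n_0\le n/2$. Distribute $n-n_0\ge p$ seeds evenly among the cells, and choose a good starting set of size $p$. By Theorem 2, H-1 takes at least $(N+1)^m$ iterations.

The instance has diameter $O(LR)$. Since $LM=O(n)$, we have $R=O(n^2/L)$. After scaling to the unit square, the permitted displacement is $\Omega(\eta/(LR))=\Omega(n^{-8})$. □

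**Corollary 1:**

Add independent Gaussian noise of standard deviation $\sigma$ to each coordinate. With probability tending to one as $n\to\infty$:

(a) if $\sigma\le n^{-9}$, the instances of Theorem 3 still require $(n/p)^{cp}$ iterations;

(b) if $n^{-9}\le\sigma\le1/\log n$, suitable instances of n points in the unit square, with suitable p and starting points, require $2^{\Omega(\sigma^{-1/9})}$ iterations.

*Proof:*

A point is displaced by more than $a$ with probability $\exp(-a^2/2\sigma^2)$, which gives (a).

For (b), let $n'=2\lfloor\sigma^{-1/9}/2\rfloor$. Place the instance of Theorem 3 with $n'$ points and $n'/2$ centres in $[0,0.1]^2$. Put the other $n-n'$ points at $(1,1)$ and make each a starting point. With probability tending to one, the first $n'$ points stay within their tolerance and the others move by less than 0.1. The two groups then never interact. □

Thus the smoothed number of iterations is superpolynomial already for $\sigma=(\log n)^{-10}$. We next remove the need for a specially chosen start.

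**Lemma 7:**

Suppose $p$ is large, $L\le p/(10\ln p)$ and $n\ge p^2n_0$, and the seeds are distributed evenly. Then a uniformly random set of p demand points is good with probability at least $1-2/p$.

*Proof:*

The probability of choosing any point other than a seed is at most $pn_0/n\le1/p$. Each cell has at least $n/(2L)$ seeds. Split the sample into two halves. The probability that some half misses some cell is at most $2L\exp(-\lfloor p/2\rfloor/(2L))\le1/p$. □

**Theorem 4:**

There are constants $c>0$ and $p_0$ such that, for $p_0\le p\le n^{1/4}$, some n equally weighted points in the unit square have the following property. After any displacement of each point by at most $cn^{-8}$, H-1 started from p uniformly random demand points takes at least $n^{cp/\log p}$ iterations with probability at least $1-2/p$.

*Proof:*

Use Lemma 3 with $N=\lfloor n^{1/4}\rfloor$ and $m=\lfloor c_1p/\ln p\rfloor$. For small $c_1$ we have $L\le p/(10\ln p)$ and $n_0\le pn^{1/4}$, so Lemma 7 applies. Continue as in Theorem 3. □

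These lower bounds also apply to Drezner's combined procedure, which begins by running H-1.

## THE VALUE RETURNED BY THE HEURISTIC

One might hope to stop early when the value ceases to improve, or to find the final value by a short cut. The next theorem rules out the first, and the second unless P = PSPACE.

**Theorem 5:**

Let $\Phi$ be as in Lemma 4 and let $K\ge2$ be an integer. In time polynomial in $K$ and the length of $\Phi$, we can construct a number $F_0$ and an equally weighted planar instance with polynomially bounded integer coordinates and starting points among the demand points. After any displacement of each point by at most one:

(a) if $\Phi$ is false, the value of H-1 is always at least $F_0$;

(b) if $\Phi$ is true, the value is constant and at least $F_0$ for at least $2^{m/2}$ iterations, and the final value is at most $F_0/K$.

The same conclusions hold with probability at least $1-2/p$ for uniformly random starting demand points.

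*Proof:*

Construct the demand points for the network of Lemma 4. Let $W$ bound their diameter, and put $D=10KW$. Let $v$ be the last cell and $\nu$ the unit direction of the edge entering it. By Step 1, $e_v\cdot\nu\le-\kappa$.

Add a *far cell* with poles

$$z=X_v(\tfrac12)+D\nu,\qquad z'=z+2D\nu,$$

and origin at their midpoint. Give it seeds as in Step 6, on the perpendicular bisector of $zz'$. Counting this cell, choose polynomially large $p$ and $n$ that satisfy Lemma 7, and take a good starting set.

The squared distance of $z$ from the far cell's origin or seeds is $D^2+O(h^2)$. By (3), its squared distance from $X_v(1)$ or the seeds of $v$ is $D^2+\Omega(D)$, and from $X_v(0)$ it is $D^2-\Omega(D)$. All other cells are more distant, by Lemma 4(c).

Thus, while the input of $v$ is 1, the working centre of the far cell receives $z$ and $z'$. The network runs as in Theorem 2, and the value is exactly $|z-z'|/2$. This proves (a) and the first part of (b), with $F_0=D-1$.

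Suppose the input of $v$ becomes 0. Then $v$ moves to position 0 and receives $z$ in the next iteration. Its centre moves to within $D/2+W$ of $z$. The far working centre has only $z'$, since its seeds belong to spare centres, and it moves to $z'$.

In the following iteration, all points of the network go to centres within their convex hull, where spare centres are available. The former working centre of $v$ receives only $z$ and moves there. From then on four groups are served separately: the network, $z$, the far seeds, and $z'$. The value is at most $W+1\le F_0/K$.

The margins are those used in Theorem 2, with distances now of order $D$. So the argument tolerates displacements of $\eta'=c\min\{D^{-3},(Dn)^{-1}\}$. Multiply the coordinates and $F_0$ by $\lceil3/\eta'\rceil$, and replace each point by an integer point within distance one. This leaves room for a further displacement by one. Lemma 7 gives the last assertion. □

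**Corollary 2:**

For equally weighted integer points in the plane, given starting points among them, and ties broken by lowest index, it is PSPACE-complete to decide whether the final value of H-1 is below a given number. Approximating that value within any constant factor is PSPACE-hard.

*Proof:*

Deciding $\Phi$ is PSPACE-complete,¹⁴ so Theorem 5 gives both hardness statements. At all times each centre is a rational point determined by at most three demand points. Hence H-1 can be run in polynomial space. □
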